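# A Note On $k$-Means Probabilistic Wealth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every partition of $n$ objects into $k$ clusters is returned by randomly initialized $k$-means with probability $1-O_k(n^{-2})$ under a suitable Euclidean distance. If all clusters exceed a size that depends only on $k$, the probability is exactly 1: every initialization leads to the prescribed partition.

## 1 Introduction

Richness, one of Kleinberg's axioms [4], asks that a clustering method be able to return any partition once the distances are chosen suitably. For randomized methods with a fixed number of clusters, Ackerman, Ben-David and Loker [1] formulated it as *probabilistic $k$-richness*.

**Property 1.** Given a partition $\Gamma$ of a set $\mathbf X$ into $k$ clusters and $\epsilon>0$, one can find a distance function under which the method outputs $\Gamma$ with probability greater than $1-\epsilon$.

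They state without proof that $k$-means with random initialization, here called $k$-means-random, has this property. The algorithm draws a *seeding*, a set of $k$ distinct objects, uniformly at random. It forms a partition $\Gamma_1$ by assigning each object to the nearest seed. It then forms $\Gamma_{t+1}$ by assigning each object to the nearest gravity center of a cluster of $\Gamma_t$, until nothing changes. There are finitely many seedings, so Property 1 tolerates no bad one, not even one that puts all the seeds in a single cluster.

Kłopotek [5] disputed the claim, showing that for $k\ge4$ pairs of points on a line some seeding always fails. That argument leaves other distance functions and other cluster sizes open. The positive results we know of for $k$-means-random place the clusters far apart and need one seed in each. For large equal clusters this happens with probability about $k!/k^k$, and high probability is reached only by restarts [6, Theorem 5]; see also [7]. Failures on well separated clusters are exhibited in [2].

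We show that on large sets the claim of [1] is essentially correct. Call a distance function *Euclidean* if it comes from placing the $n$ objects at distinct points of $\mathbb R^n$. Put
$$m_k=10^4\,k^6\,4^k .$$

**Theorem 1.** *For every partition $\Gamma$ of $n$ objects into $k\ge2$ clusters there is a Euclidean distance function under which $k$-means-random returns $\Gamma$ with probability at least $1-k^3m_k^2/n^2$. The probability is 1 if every cluster is a singleton or has at least $m_k$ objects.*

The ratios of the cluster sizes are unrestricted. The second theorem needs only polynomially many objects, and it reaches probability 1 even in the presence of two-element clusters.

**Theorem 2.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $3\le k\le n^{0.01}$. For every partition $\Gamma$ of $n$ objects into $k$ clusters there is a Euclidean distance function under which $k$-means-random returns $\Gamma$ with probability at least $1-n^{-1/6}$. The probability is 1 if two of the clusters have at least $n^{0.9}$ objects each.*

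*Proof of both theorems.* We use Lemmas 1 and 2 below. Two given objects are both seeds with probability at most $k^2/n^2$.

In Theorem 1, suppose first that all clusters have fewer than $m_k$ objects. Then the bound is vacuous, and the second claim concerns only the trivial case $n=k$. Otherwise $n\ge m_k\ge160000k^6$. Apply Lemma 1, declaring remote exactly the clusters with fewer than $m_k$ objects. Fewer than $km_k^2$ pairs of objects share a remote cluster, and no pair does if all remote clusters are singletons.

In Theorem 2, apply Lemma 2 if two clusters have at least $n^{0.9}$ objects. Otherwise apply Lemma 1 with every cluster but the largest declared remote. The failure probability is then at most $kn^{1.8}\cdot k^2/n^2\le n^{-1/6}$. ∎

**Lemma 1.** *Let $k\ge2$, $n\ge160000k^6$, and $\Gamma=\{B_1,\dots,B_k\}$ with $|B_1|\le\dots\le|B_k|$. Declare some of $B_1,\dots,B_{k-1}$ to be* remote, *including all of them that have fewer than $m_k$ objects. There is a Euclidean distance function under which every seeding with at most one seed in each remote cluster leads to $\Gamma$.*

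The proof is in Section 2.

**Lemma 2.** *Let $n\ge n_0$ and $3\le k\le n^{0.01}$, and let two clusters of $\Gamma$ have at least $n^{0.9}$ objects each. There is a Euclidean distance function under which every seeding gives $\Gamma_3=\Gamma_4=\Gamma$.*

The proof is in Section 3.

In the runs covered by the lemmas no cluster becomes empty, and the rule for breaking ties is irrelevant. The probability-1 statements hold for any initialization that picks $k$ distinct objects, including $k$-means++.

Property 1 quantifies over all partitions of all sets, and in that literal form it is neither proved nor refuted here. It remains open for small sets, such as $k$ pairs in high dimension. For fixed $k$ and large $n$, it remains open only when one cluster holds all but $kn^{0.9}$ objects and another has size between $2$ and $m_k-1$. In that case we obtain the error $O_k(n^{-2})$ instead of 0.

Both proofs use the following notation. For a nonempty set $C$ of points put
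$$\sigma(C)=\sum_{y\in C}y,\qquad h(C)=\frac{\|\sigma(C)\|^2}{2|C|},\qquad \varphi(x,C)=\frac{\langle x,\sigma(C)\rangle-h(C)}{|C|}.$$
The squared distance from $x$ to the gravity center of $C$ is $\|x\|^2-2\varphi(x,C)$. So $x$ goes to the cluster with the highest *score* $\varphi(x,C)$. Scores are linear functions of the Gram matrix, and every positive definite $n\times n$ matrix is the Gram matrix of $n$ distinct points of $\mathbb R^n$.

In high dimension a point tends to stay in its cluster, because it contributes to that cluster's center. Lederman et al. [8] identified this effect as a cause of failure of $k$-means. The first construction cancels most of it and uses the remainder to keep clusters nonempty.

## 2 Proof of Lemma 1

The largest cluster is made of nearly antipodal *twins*. The first assignment spreads the twin pairs over the seeds, which drags the surplus centers close to the origin. A center that also holds other clusters of $\Gamma$ sheds its twins, and in the end it keeps only one of those clusters. The rest are picked up by the centers waiting near the origin. Here is a schematic run for $k=4$, with `oo` standing for many twin pairs.

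```
[B1 oo]   [B2 B3 oo]   [oo]            [oo]
[B1]      [B2 B3]      [oo oo oo]      [oo]
[B1]      [B3]         [B2 oo oo oo]   [oo]
[B1]      [B3]         [B2]            [oo oo oo oo]
```

We first analyse a configuration in which the first assignment has many ties. Section 2.5 resolves them by a small perturbation.

### 2.1 The configuration

Write $w_j=|B_j|$ and $M=B_k$, and put
$$g_j=10^4k^64^j,\qquad N_0=\frac n{20k^2},\qquad \rho=\frac{10k^2}{N_0}=\frac{200k^4}{n}<\frac13 .$$
Split $M$ into twin pairs $a=\{a^+,a^-\}$, with one object left unpaired if $|M|$ is odd. The vectors $\eta_a,\zeta_a,\omega,e_j,\nu_y$ below are all orthonormal.

* The twins are $a^\pm=\pm\sqrt{1-\rho_a}\,\eta_a+\sqrt{\rho_a}\,\zeta_a$, where $\rho<\rho_a<1.5\rho$. The unpaired object is $\omega$.
* For $j<k$, an object $y\in B_j$ is $v_je_j+u_j\nu_y$, where $v_j^2=g_j/w_j$. If $B_j$ is remote, $u_j=1$. Otherwise $v_j^2\le1/4$ and we take $u_j^2=1-v_j^2$.

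Objects of remote clusters have norm greater than 1, and all others have norm 1. The objects are linearly independent, so their Gram matrix $G_0$ is positive definite.

The number $\rho_a$ enters $G_0$ only through $\langle a^+,a^-\rangle=-1+2\rho_a$. Let $C,C'$ be disjoint nonempty sets, and let $C$ contain a pair $a$ with $x\notin a$. Then $\varphi(x,C)-\varphi(x,C')$ is an affine function of the numbers $\rho_b$, in which $\rho_a$ has coefficient $-2/|C|^2$. By avoiding finitely many hyperplanes we may therefore assume:

**(G)** If $C,C'$ are disjoint and $C$ contains at least two twin pairs, then $\varphi(x,C)\ne\varphi(x,C')$ for all $x$.

With $n_j=|C\cap B_j|$, orthogonality gives
$$\sum_{j<k}n_j^2v_j^2\ \le\ \|\sigma(C)\|^2\ \le\ \sum_{j<k}n_j^2v_j^2+|C|.\tag{1}$$

### 2.2 Admissible clusters

Fix a seeding allowed by the lemma. Seeds outside the remote clusters are *unit seeds*. There is at least one, since at most $k-1$ clusters are remote.

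The unit seeds, their twins and the unpaired object are *special*. There are at most $3k$ special objects, all of norm 1. A twin pair without a seed is *regular*. For $j<k$, the *body* $B_j^*$ is $B_j$ without its special objects. Thus $|B_j^*|\ge0.9w_j$, and $B_j^*=B_j$ when $B_j$ is remote.

A set $C$ is *admissible* if it is a union of bodies, regular pairs and special objects, and is of one of two kinds:

* *loaded*: at least $N_0$ of its objects belong to regular pairs;
* *bare*: it contains a body and no regular pair.

An admissible set is *occupied* if it contains a body, and *free* otherwise. Free sets are loaded. For admissible $C$,
$$0.9g_j\le n_jv_j^2\le g_j\ \text{ if }B_j^*\subseteq C,\qquad n_jv_j^2\le k\ \text{ otherwise.}\tag{2}$$

Call $x$ *foreign* to $C$ unless $x\in B_j$ for some $j<k$ with $B_j^*\subseteq C$. For $x\in M$, the product $\langle x,\sigma(C)\rangle$ is one of $0$, $1$, $2\rho_a$, $2\rho_a-1$. For $x\in B_j$ with $j<k$ it is $n_jv_j^2$, plus $u_j^2$ if $x\in C$. Hence
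$$-1\le\langle x,\sigma(C)\rangle\le k+1\qquad\text{for }x\text{ foreign to }C.\tag{3}$$

We now estimate the scores of an admissible set $C$ of size $N$.

#### 2.2.1 Case: $C$ is free

The regular pairs contribute at most $3\rho N$ to $\|\sigma(C)\|^2$. The special objects are orthogonal to them and contribute at most $9k^2$. As $N\ge N_0$, we get $h(C)\le1.5\rho+0.45\rho<2\rho$. This gives:

**(F1)** Every object $x$ has $\varphi(x,C)>-2/N_0=-40k^2/n$.

**(F2)** Let $x$ belong to a regular pair $a$. If $x\in C$, then $\langle x,\sigma(C)\rangle=2\rho_a$, so $\varphi(x,C)>0$. Otherwise $0\ge\varphi(x,C)>-2\rho/N_0=-8000k^6/n^2$.

#### 2.2.2 Case: $C$ is occupied

Let $B_j^*$ be the *top* body of $C$, the one of largest index. By (1),
$$\|\sigma(C)\|^2\ge0.8\,w_jg_j\ge32000k^6.\tag{4}$$

**(O1)** If $x$ belongs to a regular pair, then $\varphi(x,C)\le-15000k^6/n^2$.

Indeed, $2N^2\varphi(x,C)\le6\rho n-32000k^6\le-30000k^6$, and $N\le n$.

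**(O2)** If $x\in B_j$, then $\varphi(x,C)>(k+1)/N_0$.

By (2), $n_iv_i^2\le g_j$ for every $i<k$, so (1) gives $h(C)\le(g_j+1)/2$. Also $\langle x,\sigma(C)\rangle\ge0.9g_j$. Therefore $\varphi(x,C)\ge g_j/(3n)>(k+1)/N_0$.

#### 2.2.3 Case: $C$ is bare

Let $B_j^*$ again be the top body. The sizes $w_i$ are nondecreasing, so $N\le(k-1)w_j+3k\le4kw_j$. By (4), $h(C)\ge g_j/(10k)\ge4000k^5$. With (3) we obtain:

**(B)** If $x$ is foreign to $C$, then $\varphi(x,C)<-40k^2/n$.

### 2.3 One iteration

Consider a partition into $k$ admissible clusters. We show that the next partition is uniquely determined and again consists of $k$ admissible clusters. There are only $k-1$ bodies, so at least one cluster is free.

*There are no ties.* By (F1) and (B), a best cluster of $x$ is loaded, or is the one cluster to which $x$ is not foreign. A tie would thus involve a loaded cluster, contrary to (G).

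*Bodies and regular pairs are not split.* Two members of the same body, or of the same regular pair, have equal scores for every cluster of the partition.

*Free clusters keep their regular pairs, and occupied clusters are left with none.* This follows from (F2) and (O1).

*An occupied cluster keeps its top body.* Members of that body are foreign to all other clusters. Their score is at most $(k+1)/N_0$ for another loaded cluster by (3), and negative for another bare cluster by (B). Now (O2) applies.

So each free cluster stays loaded and each occupied cluster becomes bare, as required.

### 2.4 The final partition

Without ties or empty clusters, every change of the partition strictly lowers the sum of squared distances to the centers. A run started from admissible clusters therefore ends at a partition into admissible clusters in which no object moves. We show that this partition is $\Gamma$.

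By Section 2.3 its occupied clusters are bare. By (F1) and (B) they contain no foreign objects.

Suppose that a cluster $C$ of size $N$ contains several bodies, and let $l$ be their smallest index. Put $N_+=N-n_l$. Since $n_l\le w_l\le N_+/0.9$, we have $N_+\ge0.47N$. As $g_i\ge4g_l$ for $i>l$, (1) and (2) give
$$\|\sigma(C)\|^2\ge0.9g_l(n_l+4N_+)=0.9g_l(N+3N_+)\ge2.16\,g_lN .$$
For $y\in B_l^*$ it follows that
$$\varphi(y,C)\le\frac{g_l+1-1.08g_l}{N}<-\frac{40k^2}{n}.$$
By (F1), $y$ would move, a contradiction.

So there are $k-1$ occupied clusters with one body each, and one free cluster. The free cluster contains $M$. An object of $B_j$, $j<k$, can lie only with $B_j^*$ or in the free cluster, and (O2) together with (3) excludes the latter. The partition is $\Gamma$.

### 2.5 The first assignment

It remains to make the clusters of $\Gamma_1$ admissible. We use the Gram matrix $G_0+\varepsilon E$, where $E$ is symmetric with zero diagonal. Once $E$ is fixed, we take $\varepsilon>0$ so small that the matrix is positive definite and all of the finitely many strict inequalities between scores under $G_0$ persist. A run started from admissible clusters is then unchanged. In the first assignment, a non-seed $x$ chooses, among the seeds $s$ that are best under $G_0$, the one with the largest $E_{xs}$.

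Under $G_0$ the best seeds are as follows.

* For a non-seed member of a body $B_j^*$, they are the seeds in $B_j$ if there are any, and all unit seeds otherwise.
* For a member of a regular pair, they are all unit seeds.

In particular, a seed in a remote cluster receives that whole cluster and no regular pair, so its cluster is bare.

To define $E$, number the objects by $i(x)\in\{1,\dots,n\}$. For $x\in M$ let $a(x)$ be its *group*, which is its twin pair, or $\{x\}$ if $x$ is unpaired. Draw independent uniform variables from $[0,1]$: one $\xi_{ab}=\xi_{ba}$ for every two groups, and one $\chi_{a,y}$ for every group $a$ and object $y\notin a$. With $\theta=1-1/k$, put for $x\neq y$
$$E_{xy}=E_{yx}=\begin{cases}
\xi_{a(x)a(y)}+\delta\,(\chi_{a(x),y}+\chi_{a(y),x})& x,y\in M,\ a(x)\ne a(y),\\
\theta+\delta\, i(x)+\delta^2\chi_{a(x),y}& x\in M,\ y\notin M,\\
-i(x)-i(y)&x,y\notin M,
\end{cases}$$
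and $E_{xy}=0$ for twins. Almost surely the variables differ from each other and from $\theta$. For small $\delta>0$, chosen after the draw, the rows of $E$ give the following rankings.

* Every $x\notin M$ ranks first the objects of $M$ by decreasing number, and then the others by increasing number. This order does not depend on $x$, so no body is split.
* A member of a pair $a$ ranks the other groups $b$ by decreasing $\xi_{ab}$, and inserts all of $\mathbf X\setminus M$ at the level $\theta$. Within a group, and within $\mathbf X\setminus M$, it ranks by $\chi_{a,\cdot}$. Both twins use the same order, so no regular pair is split.

Finally we show that all unit seeds receive loaded clusters. Fix a seeding and a unit seed $s$. Different regular pairs choose independently, since their choices depend on disjoint sets of variables.

If $s\in M$, a regular pair $a$ chooses $s$ whenever $\xi_{a\,a(s)}>\theta$, every other seeded group $b$ has $\xi_{ab}<\theta$, and $s$ is ranked first within its group. If $s\notin M$, it chooses $s$ whenever every seeded group has $\xi_{ab}<\theta$ and $s$ is ranked first among the unit seeds outside $M$. In both cases the probability is at least $\theta^{k-1}/(2k)\ge1/(6k)$.

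There are at least $(|M|-1)/2-k\ge n/(3k)$ regular pairs. So the number $Z$ of pairs choosing $s$ has mean at least $n/(18k^2)$. The Chernoff bound $\Pr(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ gives
$$\Pr(2Z<N_0)\le e^{-n/(144k^2)}.$$
There are at most $n^{k+1}$ choices of the seeding and $s$. Since $\sqrt n\ge400k^3$, we have $(k+1)\ln n\le1.5k\sqrt n<n/(144k^2)$. Hence one draw works for all of them. For this draw every allowed seeding gives admissible clusters, and the run ends at $\Gamma$. ∎

## 3 Proof of Lemma 2

Here a random graph decides the first assignment. It does so in such a way that, in two distinguished coordinates, the resulting centers are almost independent of the seeds. From there the run follows a model in the plane.

Throughout, $n$ is large and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Renumber the clusters so that $P=B_1$ is a largest one and $Q=B_k$ is another with at least $n^{0.9}$ objects.

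### 3.1 The planar model

Split $P$ into parts $P_1,\dots,P_{k-1}$ whose sizes differ by at most one, and split $Q$ likewise into $Q_2,\dots,Q_k$. Every part has at least $n^{0.9}/(2k)$ objects. These parts and the clusters $B_2,\dots,B_{k-1}$ are called *blocks*. There are fewer than $3k$ blocks. Put
$$D_1=P_1,\qquad D_i=P_i\cup B_i\cup Q_i\quad(1<i<k),\qquad D_k=Q_k .$$
Up to the placement of the seeds, $\Gamma_2$ will consist of the sets $D_i$. For $k=5$:

```
second partition:  [P1] [P2 B2 Q2] [P3 B3 Q3] [P4 B4 Q4] [Q5]
third partition:   [P1 P2 P3 P4] [B2] [B3] [B4] [Q2 Q3 Q4 Q5]
```

Let $L=P_1\cup Q_2$ and $R=\mathbf X\setminus L$. Each contains a part of $P$, so each has at least $n/(2k^2)$ objects. With $p=1/(4k)$ and $q=1-p$, define
$$\alpha_r=pq^{r-1}\ \ (r<k),\qquad\alpha_k=q^{k-1},\qquad\beta_r=\alpha_{k+1-r},\qquad\lambda_r=\frac{\beta_r|R|}{\alpha_r|L|+\beta_r|R|}.$$
Since $q^k\ge3/4$, all $\alpha_r$ and $\beta_r$ are at least $3/(16k)$.

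The numbers $\lambda_r$ are well separated. The ratio $\beta_r/\alpha_r$ lies in $[3k,4k]$ for $r=1$, and is the reciprocal of that value for $r=k$. For the other $r$ it equals $q^{k+1-2r}\in[3/4,4/3]$. So any two of these ratios differ by a factor of at least $1+p$. Moreover $\lambda_r=z_r/(1+z_r)$, where $z_r=\beta_r|R|/(\alpha_r|L|)\in[1/(8k^3),8k^3]$. Hence any two of the $\lambda_r$ differ by at least
$$\min_r\frac{p\,z_r}{2(1+z_r)^2}\ \ge\ \Delta:=\frac1{256k^4}.$$
Let $0<\ell_1<\dots<\ell_k<1$ be the $\lambda_r$ in increasing order.

We define $f=(v,u):\mathbf X\to\mathbb R^2$, constant on blocks, and write $\bar f(C)$ for its mean over $C$.

* $u=10n/|P_i|$ on $P_i$, $u=-10n/|Q_i|$ on $Q_i$, and $u=0$ elsewhere.
* $v=\ell_i$ on $D_i$ for $1<i<k$.
* On $P_1$, $v$ takes the value that makes its mean over $L$ equal to 0. This value lies in $[-2,0]$.
* On $Q_k$, $v$ takes the value that makes its mean over $R$ equal to 1. This value lies in $[1,V]$, where $V=n/|Q_k|$.

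The sum of $u$ is $10n$ on each $P_i$ and $-10n$ on each $Q_i$. Therefore
$$\bar f(L)=(0,0),\qquad\bar f(R)=(1,0),\qquad\bar f(D_i)=\bar f(B_i)=(\ell_i,0)\quad(1<i<k).\tag{5}$$
Also $\|f\|\le F:=30kn^{0.1}$ everywhere.

Say that $x$ *prefers* one of $k$ points of the plane if its squared distance from $f(x)$ is smaller by at least $\Delta^2$ than that of each of the others.

**(M1)** Among the points $(\ell_1,0),\dots,(\ell_k,0)$, every $x\in D_i$ prefers the $i$-th.

This holds because $v\le\ell_1$ on $D_1$, $v\ge\ell_k$ on $D_k$, and $v=\ell_i$ on the other $D_i$.

**(M2)** Among the points $\bar f(D_1),\dots,\bar f(D_k)$, every $x\in B_i$ prefers the $i$-th. The same holds for $\bar f(B_1),\dots,\bar f(B_k)$.

In both lists the first point lies in the convex hull of $f(P)$, the last lies in that of $f(Q)$, and the others are $(\ell_i,0)$. On each of $P$ and $Q$ the coordinate $u$ varies by at most $40k^2n^{-0.8}<1$. So $f(P)$ has diameter at most 4 and lies in the half-plane $u\ge10$. Likewise $f(Q)$ has diameter at most $2V$ and lies in the half-plane $u\le-9V$. This proves (M2) for $P$ and $Q$. For $1<i<k$, the objects of $B_i$ sit exactly at the $i$-th point, at distance at least $\Delta$ from the others.

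### 3.2 The configuration

Choose distinct numbers $t_x$ with $1/2\le|t_x|\le1$, negative exactly on $L$, such that $|t_x-t_y|\ge1/(10k)$ whenever $x$ and $y$ lie in different blocks. Let $A$ be the adjacency matrix of a random graph on $\mathbf X$ whose edges appear independently with probability $p$. Put $b=1/(200k^2F^2)$ and, for $x\ne y$,
$$E_{xy}=(A_{xy}-p)(2+t_xt_y),\qquad G_{xy}=E_{xy}+b\langle f(x),f(y)\rangle .$$
On the diagonal put $E_{xx}=0$ and $G_{xx}=11\sqrt n$. The entries of $E$ above the diagonal are independent and have mean zero, and each lies in an interval of length at most 3.

We use Hoeffding's inequality [3]: a sum of independent variables lying in intervals of lengths $c_i$ deviates from its mean by at least $\tau$ with probability at most $2\exp(-2\tau^2/\sum c_i^2)$.

For a unit vector $z$ it gives $\Pr(|z^{\top}Ez|\ge5\sqrt n)\le2e^{-25n/9}$. The unit sphere has a $1/4$-net of at most $9^n$ points, and $\|E\|$ is at most twice the maximum of $|z^\top Ez|$ over such a net. So $\|E\|\le10\sqrt n$ with probability $1-o(1)$. In that event $G$ is positive definite, because $bF^2<1$. We take $G$ as the Gram matrix.

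Write $H_{xy}=G_{xy}-b\langle f(x),f(y)\rangle$ for all $x,y$. Then $H=E$ off the diagonal, and $11\sqrt n-1\le H_{xx}\le11\sqrt n$. The score splits as
$$\varphi(x,C)=\frac b2\|f(x)\|^2-\frac b2\|f(x)-\bar f(C)\|^2+\psi(x,C),\tag{6}$$
where
$$\psi(x,C)=\frac1{|C|}\sum_{y\in C}H_{xy}-\frac1{2|C|^2}\sum_{y,z\in C}H_{yz}.$$
A preference in the planar model is worth at least
$$b\Delta^2/2=\Omega(k^{-12}n^{-0.2})=\Omega(n^{-0.32})\tag{7}$$
in score. Errors of size $O(n^{-0.38})$ therefore cannot overturn it, and we call them *negligible*.

### 3.3 The first assignment

The diagonal of $G$ is constant, so a non-seed $x$ goes to the seed $s$ with the largest $G_{xs}$. We claim that this is also the seed with the largest $E_{xs}$.

For two seeds in the same block, the terms $b\langle f(x),f(s)\rangle$ coincide. For seeds $s,s'$ in different blocks, these terms differ by at most $2bF^2=1/(100k^2)$. On the other hand, $|E_{xs}-E_{xs'}|$ is at least 1 if $A_{xs}\ne A_{xs'}$, and at least $p|t_x||t_s-t_{s'}|\ge1/(80k^2)$ otherwise. This proves the claim.

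Order the seeds $s_1,\dots,s_k$ by increasing $t$, and let $C_r$ be the cluster of $s_r$. A non-seed in $L$ goes to the first seed adjacent to it, and to $s_k$ if there is none. A non-seed in $R$ does the same in the reverse order. So the non-seeds choose independently. They join $C_r$ with probability $\alpha_r$ if they lie in $L$, and $\beta_r$ if they lie in $R$.

Let $T=3\sqrt{kn\ln n}$. With probability $1-o(1)$ all of the following hold.

**(R1)** For every seeding, every $r$ and every block $Z$, the number $|C_r\cap Z|$ is within $T+k$ of $\alpha_r|Z|$ if $Z\subseteq L$, and of $\beta_r|Z|$ if $Z\subseteq R$.

**(R2)** For every seeding, every $r$ and every non-seed $x$, we have $|\sum_{y\in C_r}E_{xy}|\le T+3$.

**(R3)** For every $x$ and every $C$ among the sets $B_i$ and $D_i$, we have $|\sum_{y\in C}E_{xy}|\le3\sqrt{|C|\ln n}$.

For (R2), condition on the edges that meet the seeds. They determine $C_r$ and are independent of the entries of $E$ between non-seeds. By Hoeffding's inequality, each of the $O(kn^{k+1})$ instances of (R1) and (R2) fails with probability at most $2n^{-2k}$. Each of the $2kn$ instances of (R3) fails with probability at most $2n^{-2}$.

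Fix a graph satisfying (R1)–(R3) and $\|E\|\le10\sqrt n$, and consider any seeding.

### 3.4 The second assignment

By (R1), $|C_r|=\alpha_r|L|+\beta_r|R|+O(kT)=\Omega(n/k)$. By (R1) and (5),
$$\|\bar f(C_r)-(\lambda_r,0)\|=O(k^2TF/n).$$
Replacing $\bar f(C_r)$ by $(\lambda_r,0)$ in (6) thus changes the score by $O(bF\cdot k^2TF/n)=O(T/n)$.

By (R2), the mean of $H_{xy}$ over $y\in C_r$ is $O(kT/n)$ for every non-seed $x$. The one seed in $C_r$ contributes $O(1/|C_r|)$ to the second term of $\psi$. So $\psi(x,C_r)=O(kT/n)$ for every non-seed $x$.

Both errors are negligible. By (M1), the non-seeds of $D_i$ go to the cluster $C_r$ with $\lambda_r=\ell_i$. Wherever the seeds go, $\Gamma_2$ consists of sets $D_i'$ that differ from $D_i$ in at most $k$ objects.

### 3.5 The third assignment

We have $|D_i'|=\Omega(n^{0.9}/k)$. By (R3), $\sum_{y\in D_i'}H_{xy}=O(T)$ for every $x$, now including the seeds. Hence
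$$\psi(x,D_i')=O(kTn^{-0.9})=O(n^{-0.38}).$$
Also $\|\bar f(D_i')-\bar f(D_i)\|=O(k^2Fn^{-0.9})$, which has a negligible effect on (6). By (M2), every object of $B_i$ goes to $D_i'$. Thus $\Gamma_3=\Gamma$.

### 3.6 The fourth assignment

Let $C$ be a cluster of $\Gamma$ of size $N$. If $N$ is small, $\psi(x,C)$ need not be negligible, but it then works in our favour. Put
$$\kappa=\frac{5\sqrt n}{N}-4.5\sqrt{\frac{\ln n}{N}}.$$
By (R3) and the bounds on $H_{xx}$, we have $\psi(x,C)\ge\kappa$ for $x\in C$ and $\psi(x,C)\le-\kappa$ for $x\notin C$. Minimizing $\kappa$ as a quadratic in $N^{-1/2}$ gives $\kappa\ge-2\ln n/\sqrt n$.

So $\psi$ can lower an object's score for its own cluster, or raise its score for another cluster, only negligibly. By (M2) and (7) no object moves, and $\Gamma_4=\Gamma$. ∎
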